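# The Price of Single-Model Bayesian Network Scores for Multi-Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayesian network structures can be compared by subtracting single-model scores, or by evaluating a *gain function* on the pair. Schulte and Gholami turned to gain functions for relational data when they could not find a consistent log-linear score. We show that there is an obstacle for all scores, whatever their form. We require a method to control the probability of adding a redundant edge, and we compare the number of individuals it needs to detect a true edge with the least number $N$ that any such method needs. On a single table, a score needs $O(N)$ individuals. On a three-node users-and-movies model, the best score needs $\Theta(N^2)$. Our main result is that for one fixed set of first-order nodes, *no score meets any computable bound in $N$*. For every set of nodes, by contrast, a single gain function meets an explicit exponential bound. The lower bounds are information-theoretic. They arise because the best-supported pairwise decisions on relational data can form a cycle, which no score can represent.

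keywords: Model Selection, Statistical-Relational Learning, Bayesian Networks, Sample Complexity

## Introduction

A greedy search for a Bayesian network (BN) structure repeatedly decides whether one more edge is an improvement. For i.i.d. data, the decision is usually made by scoring each of the two structures. Schulte and Gholami (n.d., 2017) studied how to carry this method over to multi-relational data. They argued that three natural log-linear scores are inconsistent, and proposed a gain function that takes both structures as arguments. Their negative results concern those three scores and the rescalings of their own gain. This leaves a basic question open: *does relational learning lose anything by insisting on a single-model score?*

We examine the question with two desiderata, both of which a penalized likelihood score meets on a single table.

**Soundness.** Whatever the data generating process, a redundant edge is accepted with small probability.

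**Efficiency.** A true edge is accepted once the sample is about large enough for some sound method to accept it.

We prove that on relational data no score meets both. This remains true when "about large enough" is relaxed by an arbitrary computable function.

*Approach.* Two parents $Y,Z$ can be added to a node in either order, and a score reports the same total gain for both orders. We construct two data generating processes that are hard to tell apart. The data clearly support both steps of the first order. Each step of the second order is redundant in one of the two processes. A sound score must therefore wait until the processes can be distinguished. In our main construction, the waiting time is exponential in the length of a computation encoded in the database.

*Contributions.* Table 1 summarizes the results.

1. An impossibility theorem. On a fixed node set, sound scores need more data than any computable function of what sound gain functions need. The score may be non-decomposable, non-computable, and designed for the process at hand. The competing gain functions run in polynomial time.
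2. A tight analysis of *anchored* node sets, in which the nodes have distinct functors and share a population variable. Here the worst-case price of a score is exactly quadratic. An explicit gain function is optimal up to a constant factor in every process whose joint probabilities are bounded below.

To our knowledge, these are the first lower bounds that apply to every relational BN score.

| Node set | Scores | Gain functions |
|---|---|---|
| Single table | $O(N)$ | $O(N)$ |
| Anchored | $O(N^2)$; tight on three nodes, even with probabilities bounded below | $O(N)$ with probabilities bounded below |
| General | Finite; no computable bound on one fixed node set | $2^{\mathrm{poly}(N)}$ |

Table 1: Individuals needed by one sound method to detect an edge that the best sound method detects from $N$ individuals.

*Paper Organization.* After related work and background, we define the cost of a model comparison method and describe the constraint that all scores obey. We then state three theorems and prove them in turn.

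## Related Work

*Relational Model Selection.* Local consistency, the asymptotic correctness of single-edge comparisons, is due to Chickering and Meek (2002). Schulte and Gholami adapted it to gain functions, using the frequency likelihood of Schulte (2011). Jensen and Neville (2002) observed that dependence among groundings reduces the effective sample size. Kuželka, Wang, and Schockaert (2018) proved worst-case bounds in which $n$ individuals and $k$ variables act like $\lfloor n/k\rfloor$ independent observations. Our reference score rests on the same scaling. Such bounds do not compare scores with gain functions.

*Structure Learning and Testing.* For i.i.d. data, Gao, Wang, and Aragam (2025) relate the minimax rate for learning poly-forests to that of conditional independence testing. Logical coherence among simultaneous tests is a classical topic (Gabriel 1969; Izbicki and Esteves 2015). We measure the sample cost of the coherence that a score imposes.

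*Exchangeable Arrays.* Our sampling model is the standard one for exchangeable arrays (Kallenberg 2005); Jaeger and Schulte (2020) connect it to projective relational models. Menzel (2021) and Le Minh (2026) study inference when the convergence rate of an array statistic is unknown. Our projection gain is a minimum chi-square statistic with a jackknife-type covariance from that literature. Our use of rare individuals in lower bounds follows an idea of Bahadur and Savage (1956).

*Computation in Density Constraints.* Enforcing exact structure through a vanishing variance is a technique from graph limit theory (Lovász and Szegedy 2011; Cooper, Král', and Martins 2018). Non-computability results are known for density inequalities (Hatami and Norine 2011), hypergraph Turán theory (Li and Liu 2026), bounded-degree regularity (Lyons, Terlov, and Vidnyánszky 2025), and conditional independence implication (Li 2023). We borrow the idea of encoding a computation in densities. Our problem imposes an extra requirement: each of two single independence statements must enforce the whole encoding, while two neighboring statements must not.

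## Background and Notation

### Relational Data

A **schema** has finitely many populations and finitely many typed functors. Each functor has a finite domain with at least two values. Each population has individuals $1,2,\ldots$. A **world** $w$ is a distribution over assignments of values to the functors, at all tuples of distinct individuals, with two properties.

1. *Exchangeability.* Permuting the individuals of a population preserves the distribution.
2. *Dissociation.* The restrictions to disjoint sets of individuals are independent.

For example, drawing individuals independently from a fixed relational structure defines a world. The **database** $\mathcal D_n$ is the restriction to the first $n$ individuals of each population. We write $d_n(w,w')$ for the total variation distance between the laws of $\mathcal D_n$ in two worlds.

We use two standard facts (Kallenberg 2005, Chs. 1 and 7).

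- *De Finetti's theorem.* In a finite-valued exchangeable sequence, almost surely every value has a limiting frequency, and this frequency is positive if the value occurs.
- *The Aldous–Hoover theorem.* Every world can be generated from independent uniform **labels**, one for each nonempty finite set of individuals. The value of a functor at a tuple is a fixed function of the labels of the subsets of that tuple. (For several populations, identify individuals of equal index, apply the one-population theorem, and restrict the populations to disjoint index sets.)

### First-Order Bayesian Networks

A **term** is a functor applied to distinct population variables. A **node set** is a finite set of terms; we assume that every functor occurs in it. Let $k$ be the number of its population variables and $\Omega$ the set of joint values of its nodes. A **grounding** assigns distinct individuals to the population variables. The law of the nodes at a grounding is $p=p_w$. The **database frequency** $\hat p$ is their empirical distribution over all groundings in $\mathcal D_n$.

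A node set is a **single table** if $k=1$. It is **anchored** if no functor occurs twice and some population variable, the anchor, occurs in every node.

The letter $K$ denotes positive constants that depend only on the node set and may change from line to line.

## Relational Model Comparison

A **comparison** is a pair $e=(G,G_+)$ of directed acyclic graphs on the node set, where $G_+$ adds one edge $Y\to X$ to $G$. Let $\mathcal P_e$ be the closed set of distributions on $\Omega$ with $X\perp Y\mid \mathbf{Pa}^G_X$. The comparison is **redundant** in $w$ if $p_w\in\mathcal P_e$.

A **gain function** is any real function $\Delta(e,\mathcal D_n)$. It **accepts** $e$ when its value is positive. A **score** is any real function $S(G,\mathcal D_n)$. We identify it with the gain function $S(G_+,\mathcal D_n)-S(G,\mathcal D_n)$.

### Soundness and Overhead

**Definition 1.** A gain function $\Delta$ is **sound** if $\Pr_w(\Delta(e,\mathcal D_n)>0)\le 0.1$ for all $n$, whenever $e$ is redundant in $w$. For non-redundant $e$:

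1. The **detection size** $N_\Delta(w,e)$ is the least $N$ such that $\Delta$ accepts $e$ with probability at least $0.9$ for all $n\ge N$.
2. The **optimal detection size** $N^*(w,e)$ is the minimum of $N_\Delta(w,e)$ over all sound $\Delta$.

A sound $\Delta$ has **overhead** $F$, for a nondecreasing function $F:\mathbb N\to\mathbb N$, if $N_\Delta(w,e)\le F(N^*(w,e))$ for all such $w,e$.

The definition immediately gives

$$
d_n(w,w')\ge 0.8\quad\text{if $n\ge N^*(w,e)$ and $e$ is redundant in $w'$.}\tag{1}
$$

### A Reference Score and a Projection Gain

Our upper bounds use two methods. Both are defined to be zero for $n<2k$.

The **reference score** is

$$
S_0(G,\mathcal D_n)=-\sum_X H_{\hat p}(X\mid \mathbf{Pa}^G_X)-\frac{\kappa_0}{n}\,\#pars(G),\qquad \kappa_0=10k^2|\Omega|.
$$

Here $H$ is conditional entropy in nats, so the first term is the frequency log-likelihood.

For the second method, let $\hat p_{v=i}$ be the database frequency among the groundings that assign individual $i$ to variable $v$. Put $\hat\psi_i=\sum_v(\hat p_{v=i}-\hat p)$, where $v$ ranges over the variables of $i$'s population. Summing over the sampled individuals of all populations, set

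$$
\hat\Sigma=\frac1n\sum_i\hat\psi_i\hat\psi_i^\top,\qquad \hat\Gamma=\frac{\hat\Sigma}{n}+\frac{\mathrm{Id}}{n^2}.
$$

For a sufficiently large constant $\kappa_1$ depending only on the node set, the **projection gain** is

$$
\Delta_{\rm proj}(e,\mathcal D_n)=\min_{q\in\mathcal P_e}(q-\hat p)^\top\hat\Gamma^{-1}(q-\hat p)-\kappa_1 .
$$

*Remark.* The normalized gain of Schulte and Gholami divides the penalty by the number of groundings, and is neither sound nor locally consistent in this sampling model. Let $X(User,Movie)$ and $Y(User,Movie)$ copy two independent fair bits of the user. The likelihood gain is that of $n$ i.i.d. rows, so $2n$ times the gain converges to $\chi^2_1$. The penalty is $O(\log n/n^2)$. The redundant edge is therefore accepted with probability tending to one.

### The Square Constraint

Fix nodes $X,Y,Z$ and a set $\mathbf W$ of other nodes. Let $G_A$ be the graph whose only edges lead from $\mathbf W\cup A$ into $X$. Table 2 lists four comparisons.

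| Comparison | Redundant if and only if |
|---|---|
| $e_1=(G_\emptyset,G_{Y})$ | $X\perp Y\mid \mathbf W$ |
| $e_2=(G_{Y},G_{YZ})$ | $X\perp Z\mid Y,\mathbf W$ |
| $e_3=(G_\emptyset,G_{Z})$ | $X\perp Z\mid \mathbf W$ |
| $e_4=(G_{Z},G_{YZ})$ | $X\perp Y\mid Z,\mathbf W$ |

Table 2: The two orders of adding parents $Y$ and $Z$.

**Proposition 1.** *Suppose that $e_3$ is redundant in $w$, that $e_4$ is redundant in $w'$, and that $d_n(w,w')\le 0.1$. Then in $w$, at sample size $n$, a sound score $S$ accepts both $e_1$ and $e_2$ with probability at most $0.3$. In particular, $\max_{j=1,2}N_S(w,e_j)>n$.*

*Proof.* The gains of a score satisfy $\Delta(e_1)+\Delta(e_2)=\Delta(e_3)+\Delta(e_4)$. If it accepts $e_1$ and $e_2$, it accepts $e_3$ or $e_4$. In $w$, these two events have probability at most $0.1$ and $0.1+d_n(w,w')$, respectively. ∎

## Overhead Analysis

**Theorem 1.** *There is a node set with nine population variables on which no sound score has a computable overhead.*

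*More precisely, this node set has two comparisons $e_1,e_2$ with the following property. For every nondecreasing computable $F$, there is a sound polynomial-time gain function $\Delta$ such that, for infinitely many $N$, some world satisfies both of the following.*

1. *For all $n\ge N$, $\Delta$ accepts both $e_1$ and $e_2$ with probability at least $0.9$.*
2. *For all $n\le F(N)$, every sound score rejects at least one of them with probability at least $0.7$.*

The next theorem shows that gain functions never have this defect. It also shows that "computable" cannot be replaced by "finite" in Theorem 1.

**Theorem 2.** *On every node set, some sound gain function has overhead $2^{O(N^k)}$. The score $S_0$ is sound and has some finite overhead.*

**Theorem 3.**

1. *On a single table, $S_0$ has overhead $O(N)$. On an anchored node set, it has overhead $O(N^2)$.*
2. *The projection gain is sound on every node set. On an anchored node set, $N_{\Delta_{\rm proj}}(w,e)\le K\beta^{-2}N^*(w,e)$ whenever all entries of $p_w$ are at least $\beta>0$.*
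3. *On an anchored node set of the form $\{Likes(User,Movie),\ Genre(Movie),\ Recent(Movie)\}$, every overhead of a sound score is $\Omega(N^2)$. This holds even among worlds in which all entries of $p_w$ are at least $1/64$.*

The reasons for the three regimes are as follows.

**Single table.** One distance on frequencies governs the difficulty of all comparisons.

**Anchored.** Some contrasts of $\hat p$ have error $n^{-1/2}$ and others have error $n^{-1}$. The two sides of the square can depend on different contrasts.

**General.** A repeated functor lets one independence statement impose exact constraints on all individuals. A small sample can refute these constraints even when they are violated only on an extremely rare set.

*Relation to local consistency.* The proofs below show that multiplying $\kappa_0$ or $\kappa_1$ by $\log(n+2)$ makes the corresponding method locally consistent in probability. Thus consistency alone does not separate scores from gain functions; the separation concerns the data they need. Our lower bounds use soundness only in two worlds, at the sample size under consideration. The overhead lower bounds therefore also cover scores that are sound only for all large $n$.

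## Scores Have No Computable Overhead

This section proves Theorem 1. We first express "the machine never stops" by equations between frequencies. We then build a node set in which the redundancy of either $e_1$ or $e_2$ enforces these equations. Finally we construct two worlds from a long computation that does stop.

### Machines and Layouts

A **counter machine** has finitely many states, counters $1,\ldots,r$, and finitely many transitions. A transition has a source state, a target state, a set of counters that it tests for zero, and a change in $\{-1,0,1\}$ for each counter. It is enabled in its source state if its tests succeed and no counter would become negative. The machine stops when no transition is enabled.

Let $\varphi_0,\varphi_1,\ldots$ be a standard enumeration of the partial computable functions. Fix a deterministic counter machine $\mathcal M$ with the following universal property (Minsky 1967). Started with $m=2^i(2x+1)$ in counter 1 and zero elsewhere, it stops if and only if $\varphi_i(x)$ is defined, and it then holds $\varphi_i(x)$ in a counter.

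Add a counter $0$ that every transition increments. Also add two new states and three transitions, each of which increments counter 0:

- *init* leads from the first new state to the second and tests all counters for zero.
- *load* loops at the second new state and increments counter 1.
- *go* leads from the second new state to the initial state of $\mathcal M$.

A **layout** is a structure on a countably infinite population of **points**, with functors

$$
\mathrm{kind}(a)\in\{\text{left, right, minus, plus}\},\quad
\mathrm{next}(a,b)\in\{\text{transitions}\}\cup\{\text{none}\},\quad
\mathrm{reg}_i(a,b)\in\{0,1,2\}
$$

for $0\le i\le r$. Put $\mathrm{base}(b)=-1$ for left and minus points, and $\mathrm{base}(b)=+1$ otherwise.

Fix distinct points $a,a'$, and let $\lambda$ be a condition on the functor values among $a,a',b$. Write $\mathsf L[\lambda]$ for the limiting frequency of points $b$ that are left and satisfy $\lambda$. Define $\mathsf R[\lambda]$ likewise for right points. We only consider layouts in which all such conditions have limiting frequencies.

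Let $\mathcal E$ be the following finite list of **equations**, each of the form $\mathsf L[\lambda]=\mathsf R[\rho]$.

**(E0)** $\mathsf L[\text{false}]=\mathsf R[\text{false}]$.

**(E1)** $\mathsf L[\mathrm{reg}_i(a,b)=v]=\mathsf R[\mathrm{reg}_i(a,b)=v']$, for all $i$ and all $v,v'\in\{1,2\}$.

For each transition $\theta$, the list also contains the equations below, with the condition $\mathrm{next}(a,a')=\theta$ conjoined on both sides.

**(E2)** $\mathsf L[\mathrm{reg}_i(a',b)\in I']=\mathsf R[\mathrm{reg}_i(a,b)\in I]$, for all $i$. Here $I=\{1\}$ if $\theta$ increments counter $i$, and $I'=\{1\}$ if $\theta$ decrements it. In all other cases these sets are $\{1,2\}$.

**(E3)** $\mathsf L[\mathrm{reg}_i(a,b)=0]=\mathsf R[\text{false}]$, for each counter $i$ tested by $\theta$.

**(E4)** $\mathsf L[\mathrm{next}(a',b)\text{ is a transition whose source is the target of }\theta]=\mathsf R[\mathrm{reg}_0(a',b)=1]$.

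A layout is **exact** if $\mathsf L[\text{true}]>0$ and all equations hold for all distinct $a,a'$. An **$m$-chain** is a sequence of points $a_0,\ldots,a_{m+2}$ whose consecutive next-values are *init*, then $m$ times *load*, then *go*.

**Lemma 1.** *If $\mathcal M$ stops on input $m$, no exact layout contains an $m$-chain.*

*Proof.* Put $x_i(a)=\mathsf L[\mathrm{reg}_i(a,b)\ne0]/\mathsf L[\text{true}]\in[0,1]$. The four frequencies in (E1) all equal $x_i(a)\mathsf L[\text{true}]/2$.

Suppose that $\mathrm{next}(a,a')=\theta$ and that $\theta$ changes counter $i$ by $d$. Then (E2) gives $x_i(a')=2^{-d}x_i(a)$. If $\theta$ tests counter $i$, then (E3) gives $x_i(a)=1$.

Consider a walk $a_0,a_1,\ldots$ whose transitions begin with *init* and have matching sources and targets. By induction, $x_i(a_j)=2^{-c_i(j)}$, where $c(j)$ is the result of applying the first $j$ transitions to the zero vector. All zero tests succeed, and no counter is negative because $x_i\le1$. So the walk describes a valid run.

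At the last point of any finite such walk, $x_0>0$. By (E4), the walk can be extended. An $m$-chain therefore extends to an infinite run, contradicting the assumption that the deterministic machine $\mathcal M$ stops on $m$. ∎

A computation that stops still gives a nearly exact layout. Let $\theta_1,\ldots,\theta_\tau$ consist of *init*, $m$ times *load*, *go*, and the run of $\mathcal M$ on $m$. Let $c(j)$ be the counter vector after $j$ steps, so that $c_0(j)=j$. Define the random **standard layout** $\Lambda_m$ as follows.

- Each point $b$ independently draws a uniform kind and a uniform number $\zeta_b\in[0,1)$.
- Block $0$ consists of the right points. For $1\le j\le\tau$, block $j$ consists of the left points with $2^{-j}\le\zeta_b<2^{1-j}$. Thus block $j$ has frequency $2^{-j}/4$.
- If $a$ is in block $j-1$ and $b$ is in block $j$, then $\mathrm{next}(a,b)=\theta_j$. All other next-values are none.
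- If $a$ is in block $j$, then $\mathrm{reg}_i(a,b)=1$ when $\zeta_b<2^{-c_i(j)-1}$, and $\mathrm{reg}_i(a,b)=2$ when $2^{-c_i(j)-1}\le\zeta_b<2^{-c_i(j)}$. All other reg-values are $0$.

Equations (E0)–(E3) hold by construction. When the guard of (E4) holds and $a'$ is in block $j<\tau$, both sides equal $2^{-j-1}/4$. Hence *all equations hold unless $a'$ lies in block $\tau$.*

We encode an equation $E:\ \mathsf L[\lambda]=\mathsf R[\rho]$ by a sign. Let $\mathrm{sign}_E(a,a',b)=-\mathrm{base}(b)$ if $b$ is left and satisfies $\lambda$, or if $b$ is right and satisfies $\rho$. Otherwise let $\mathrm{sign}_E(a,a',b)=\mathrm{base}(b)$. Limiting averages over $b$ then satisfy

$$
\operatorname{avg}_b \mathrm{sign}_E(a,a',b)=\operatorname{avg}_b\mathrm{base}(b)+2\big(\mathsf L[\lambda]-\mathsf R[\rho]\big).\tag{2}
$$

### The Node Set

There are five populations: sites, layers, monitors, tags, and points. The first four have one variable each, $\mathbb S,\mathbb L,\mathbb M,\mathbb T$. The point variables are $\mathbb A,\mathbb A',\mathbb B_0,\mathbb B_1,\mathbb B_2$. Write $\mathbf u=(\mathbb S,\mathbb T,\mathbb A,\mathbb A')$, and call an instantiation $u$ of $\mathbf u$ a **root**.

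Give each layout functor a site and a layer as additional arguments, so that each site-layer pair carries a layout. The remaining functors are

$$
\mathrm{eq}(\mathbb S,\mathbb L,\mathbb T)\in\mathcal E,\qquad
\mathrm{ok}(\mathbf u,\mathbb L,\mathbb B_0)\in\{0,1\},\qquad
\mathrm{flag}(\mathbb S,\mathbb M)\in\{0,1\},
$$
$$
R(\mathbf u,\mathbb B_0)\in\{\pm1\},\qquad U(\mathbb B_2)\in\{\pm1\},\qquad V(\mathbb B_2)\in\{0,1\}.
$$

The **pattern** $\Pi$ consists of the displayed eq, ok and $R$ terms, together with all layout terms at $(\mathbb S,\mathbb L)$ whose point arguments are among $\mathbb A,\mathbb A',\mathbb B_0$. A pattern value is **legal** if $\mathrm{ok}=1$ and $R(\mathbf u,\mathbb B_0)=\mathrm{sign}_E(\mathbb A,\mathbb A',\mathbb B_0)$, where $E$ is the value of the eq term. Worlds are not required to have legal patterns.

The node set consists of the **context** $C=(\Pi,\mathrm{flag}(\mathbb S,\mathbb M))$ and four further nodes:

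$$
X=R(\mathbf u,\mathbb B_1),\qquad W=R(\mathbf u,\mathbb B_2),\qquad Y=U(\mathbb B_2),\qquad Z=V(\mathbb B_2).
$$

We use Table 2 with $\mathbf W=C\cup\{W\}$.

The **key contexts** are the values $(\pi,0)$ for all patterns $\pi$, and the values $(\pi,1)$ for illegal $\pi$. Put $\gamma(c)=\mathrm E[X\mid C=c]$. A distribution on $\Omega$ is **regular** if, for all key contexts $c$, all $y\in\{\pm1\}$, and all illegal $\pi$, the quantities

$$
\Pr(C=c,Y=y),\quad \mathrm{Cov}(Y,W\mid c),\quad \mathrm{Cov}(Z,W\mid c,Y=y),\quad \gamma(\pi,1)-\gamma(\pi,0)\tag{3}
$$

are nonzero. Clearing denominators and multiplying gives a fixed integer polynomial $g$ such that $p$ is regular if and only if $g(p)\neq0$.

For a root $u$, let $\bar R(u)=\operatorname{avg}_b R(u,b)$. By de Finetti's theorem, this limit and all layout frequencies exist almost surely in every world.

**Lemma 2.** *Suppose that $p_w$ is regular and that $e_1$ or $e_2$ is redundant in $w$. Then almost surely, every grounding with root $u$ and a key context $c$ satisfies $\bar R(u)=\gamma(c)$.*

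*Proof.* If $W$ is binary and $A\perp B\mid W$, then

$$
\mathrm{Cov}(A,B)\,\mathrm{Var}(W)=\mathrm{Cov}(A,W)\,\mathrm{Cov}(B,W),\tag{4}
$$

because conditional expectations given $W$ are affine in $W$. This is the identity behind weak transitivity (Pearl 1988).

The variable $\mathbb B_2$ occurs in neither $X$ nor $C$. By dissociation, $(Y,Z)$ is independent of $(X,C)$. Fix a key context $c$.

If $e_1$ is redundant, apply (4) to $X,Y$ given $c$. The left side vanishes, so regularity gives $\mathrm{Cov}(X,W\mid c)=0$.

If $e_2$ is redundant, apply (4) to $X,Z$ given $c$ and $Y=y$. This gives $\mathrm{Cov}(X,W\mid c,y)=0$ for both values of $y$. Since $\mathrm E[X\mid c,y]$ does not depend on $y$, again $\mathrm{Cov}(X,W\mid c)=0$.

Now fix the individuals that ground $C$. By exchangeability, any two distinct further points may ground $\mathbb B_1,\mathbb B_2$ without changing the joint law. Averaging over these choices and passing to the limit gives

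$$
\mathrm E[X\mid c]=\mathrm E[W\mid c]=\mathrm E[\bar R(u)\mid c],\qquad \mathrm E[XW\mid c]=\mathrm E[\bar R(u)^2\mid c].
$$

Thus $\mathrm{Var}(\bar R(u)\mid c)=0$. The claim follows because there are countably many groundings. ∎

### Two Nearly Identical Worlds

Suppose that $\mathcal M$ stops on $m$. To define the world $w_m$, first draw the standard layout $\Lambda_m$, and let $\sigma(b)$ be the base sign of $b$ in it. Let $V(b)$ be an independent fair bit. Put $U(b)=\sigma(b)$ if $V(b)=1$ and $b$ is a minus or plus point of $\Lambda_m$. Otherwise let $U(b)$ be an independent fair sign. Each tag $t$ draws a uniform equation $E_t\in\mathcal E$.

Each site independently takes one of three types, with equal probability. Below, $u$ is a root at the site, with tag $t$ and points $a,a'$.

**Real site.** Every layer carries $\Lambda_m$. The eq-value of $t$ is $E_t$, all ok-values are 1, and the flags are independent fair bits. We set $R(u,b)=\mathrm{sign}_{E_t}(a,a',b)$.

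**0-decoy.** All flags are 0 and $R(u,b)=\sigma(b)$. All layout, eq and ok values are independent and uniform.

**1-decoy.** All flags are 1. We set $R(u,b)=\sigma(b)$ if $V(b)=1$, and $R(u,b)=1$ otherwise. All layout and eq values are independent and uniform. An ok-value is 0 if the value 1 would make the pattern legal, and is an independent fair bit otherwise.

The world $w'_m$ makes one change. At real sites, $R(u,b)=\sigma(b)$ whenever $a'$ lies in block $\tau$ and $V(b)=1$.

In both constructions, each functor value depends only on independent draws attached to its own arguments and their tuples. So both are worlds. Their databases coincide unless a point of block $\tau$ is sampled, and hence

$$
d_n(w_m,w'_m)\le n\,2^{-\tau}/4.\tag{5}
$$

**Lemma 3.** *The comparison $e_3$ is redundant in $w_m$, and $e_4$ is redundant in $w'_m$. There is a rational $\varepsilon>0$, independent of $m$, with $|g(p_{w_m})|\ge2\varepsilon$.*

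*Proof.* Fix a grounding. Let $\mathcal F$ consist of all draws that do not involve the point assigned to $\mathbb B_2$. These determine $X$, $C$, and the type of the site. In both worlds, $Y$ and $Z$ are fair and independent given $\mathcal F$.

*Redundancy of $e_3$.* In $w_m$, the site is a 1-decoy if and only if the context is $(\pi,1)$ with $\pi$ illegal. In such a context, $X$ depends only on the point assigned to $\mathbb B_1$, so it is independent of $(W,Z)$. In any other context, $Z$ is fair and independent of $W$ given $\mathcal F$, so $Z$ is independent of $(X,W)$. Hence $X\perp Z\mid W,C$.

*Redundancy of $e_4$.* Work in $w'_m$. Given $Z=0$, the sign $Y$ is independent of $(W,\mathcal F)$. Given $Z=1$ and $\mathcal F$, we claim that

$$
\mathrm E Y=0,\qquad \mathrm E W=0,\qquad \mathrm E[YW]=1/2 .
$$

For the middle equality, $W$ is either $\sigma(b)$ or the sign of an equation that holds at $(a,a')$; now use (2). For the last, $Y=W=\sigma(b)$ on minus and plus points, and $Y$ is an independent fair sign on the other points.

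These three moments determine the law of $(Y,W)$. So given $Z=1$, this pair is independent of $(X,C)$. Both cases give $X\perp Y\mid Z,W,C$.

*Regularity.* Work in $w_m$. The decoys give every key context a probability bounded below independently of $m$. At real sites and 0-decoys,

$$
\mathrm E[W\mid\mathcal F,Y=y,Z=z]=\mathrm E[W\mid\mathcal F]+yz/2 .
$$

At 1-decoys this expectation is $1$ for $z=0$ and $y/2$ for $z=1$. In every key context, therefore, $\mathrm{Cov}(Y,W\mid c)=1/4$, and $\mathrm{Cov}(Z,W\mid c,y)$ is $y/8$ or $y/8-1/4$.

Illegal patterns occur only at decoys, so $\gamma(\pi,0)=0$ and $\gamma(\pi,1)=1/2$ for illegal $\pi$. All quantities in (3) are thus bounded away from zero, uniformly in $m$. ∎

### The Gain Function

We need a variance bound that holds for every node set. Two independent uniform groundings share an individual with probability at most $k^2/n$, and disjoint groundings are independent. Hence

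$$
\mathrm{Var}\,\hat p(\omega)\le k^2p(\omega)/n\qquad(\omega\in\Omega).\tag{6}
$$

Since $g$ is Lipschitz on the simplex, Chebyshev's inequality gives, in every world,

$$
\Pr\big(|g(\hat p)-g(p)|\ge\varepsilon\big)\le K/n.\tag{7}
$$

Choose $n_0\ge k$ so that this bound is at most $0.1$ for $n\ge n_0$.

Let $J$ be a set of inputs on which $\mathcal M$ stops. The gain function $\Delta_J$ rejects every comparison other than $e_1,e_2$. It accepts these two if $n\ge n_0$ and the database passes three checks.

**(G1)** $|g(\hat p)|\ge\varepsilon$.

**(G2)** Some single root occurs with every context of the form $(\pi,0)$.

**(G3)** Some site $s$ shows both flag values, and for some layer $l$ the following hold. The functor $\mathrm{eq}(s,l,\cdot)$ takes every value in $\mathcal E$. The layout at $(s,l)$ contains a left point, and it contains an $m$-chain with $m\in J$ and $m\le n$.

**Lemma 4.** *The gain function $\Delta_J$ is sound. There is an integer $K_0$, independent of $J$ and $m$, such that for $m\in J$ and $n\ge K_02^m$ it accepts $e_1$ and $e_2$ in $w_m$ with probability at least $0.9$.*

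*Proof.* Let $e_1$ or $e_2$ be redundant in a world $w$. If $p_w$ is not regular, then $g(p_w)=0$, and (7) bounds the acceptance probability by $0.1$.

Suppose that $p_w$ is regular. We show that (G2) and (G3) almost surely do not both hold. Assume that they do, and apply Lemma 2 in the infinite structure.

By (G2), all values $\gamma(\pi,0)$ equal one number $\gamma_0$. At the site $s$ of (G3), every grounding of the pattern can be completed with either flag value. This has two consequences. First, every root $u$ at $s$ has $\bar R(u)=\gamma_0$. Second, every pattern at $s$ is legal, since an illegal $\pi$ would give $\gamma(\pi,0)=\bar R(u)=\gamma(\pi,1)$.

Every equation is named by some tag at $(s,l)$. In the layout at $(s,l)$ we therefore have

$$
\operatorname{avg}_b\mathrm{sign}_E(a,a',b)=\gamma_0\qquad\text{for all }E\in\mathcal E\text{ and }a\ne a'.
$$

Taking $E$ to be (E0) gives $\operatorname{avg}_b\mathrm{base}(b)=\gamma_0$. By (2), all equations hold. A left point occurs, so $\mathsf L[\text{true}]>0$ by de Finetti's theorem. The layout is exact and contains an $m$-chain with $m\in J$. This contradicts Lemma 1, and soundness follows.

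Now consider $w_m$. By Lemma 3 and (7), check (G1) fails with probability at most $K/n$. At a fixed root of a 0-decoy, disjoint layer-point pairs give independent uniform patterns. So (G2) also fails with probability at most $K/n$. The same bound applies to the absence of a real site that shows both flags and all equations.

Given such a site and $n\ge m$, check (G3) holds once each of the blocks $0,\ldots,m+2$ has been sampled. The probability of missing one is at most

$$
\sum_{j=0}^{m+2}e^{-n2^{-j}/4}\le 2^{m+5}/n .
$$

A sufficiently large $K_0$ completes the proof. ∎

*Proof of Theorem 1.* Given $F$, choose an index $i$ such that $\varphi_i$ is the total function

$$
\varphi_i(x)=F\big(K_0\,2^{\,2^x(2x+1)}\big)+2 .
$$

Let $J=\{2^i(2x+1):x\ge i\}$. The machine stops on every input in $J$, so $\Delta_J$ is sound. It runs in polynomial time: there are at most $n^9$ groundings, $g$ is fixed, and chains of length at most $n+2$ can be found by dynamic programming.

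For $m=2^i(2x+1)\in J$, take $N=K_02^m$ and the world $w_m$. Lemma 4 gives assertion 1. In particular, $e_1$ and $e_2$ are not redundant in $w_m$.

Counters start at zero and grow by at most one per step, so $\tau\ge\varphi_i(x)\ge F(N)+2$. For $n\le F(N)$, (5) gives $d_n(w_m,w'_m)\le1/16$. Lemma 3 and Proposition 1 give assertion 2.

Finally, $N^*(w_m,e_j)\le N$ for $j=1,2$, while every sound score has detection size greater than $F(N)$ for one of these comparisons. So no sound score has overhead $F$. ∎

## Upper Bounds for All Node Sets

Let $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance, and put

$$
h=h(w,e)=\min_{q\in\mathcal P_e}\mathsf H(p_w,q).
$$

We use the standard inequalities $\mathrm{TV}\le\mathsf H$ and $\mathsf H^2\le\mathrm{KL}\le\chi^2$, and the subadditivity of $\mathsf H^2$ over products.

**Lemma 5.** *The score $S_0$ is sound, and $N_{S_0}(w,e)\le K/h^2$ for non-redundant $e$.*

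*Proof.* The likelihood gain for $e$ is the empirical conditional mutual information, which equals $\min_{q\in\mathcal P_e}\mathrm{KL}(\hat p\|q)$. The penalty increases by an amount between $\kappa_0/n$ and $K/n$.

By (6) and Markov's inequality, $\chi^2(\hat p\|p)\le\kappa_0/n$ with probability at least $0.9$. Assume this event. If $e$ is redundant, the likelihood gain is at most $\kappa_0/n$, so $e$ is rejected.

Otherwise, for $n\ge4\kappa_0/h^2$ we have $\mathsf H(\hat p,p)\le h/2$. The likelihood gain is then at least $h^2/4$, which exceeds the penalty once $n\ge K/h^2$. ∎

*Proof of Theorem 2.* We first construct the gain function. Let $L_N=2^{O(N^k)}$ be the number of possible databases of size $N$. Call $N$ *available* if $n\ge200\,N4^NL_N$.

For each available $N$, split the individuals into $b=\lfloor n/N\rfloor$ disjoint databases of size $N$. These are i.i.d. Their empirical law has expected total variation error at most $\frac12\sqrt{L_N/b}$. The error is therefore below $0.4$, except with probability at most $2^{-N}/10$.

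Accept $e$ if, for some available $N$, the empirical law is at distance at least $0.4$ from the law of $\mathcal D_N$ in every world where $e$ is redundant. A union bound over $N$ proves soundness. By (1), a non-redundant $e$ is accepted with probability at least $0.9$ whenever $N^*(w,e)$ is available. This gives the stated overhead.

For the score, Lemma 5 reduces the claim to the following: for fixed $e$ and $N$, the distance $h(w,e)$ is bounded away from zero among worlds with $N^*(w,e)\le N$.

Suppose instead that $h(w_j,e)\to0$ along a sequence of such worlds. By a diagonal argument, pass to a subsequence on which the law of $\mathcal D_n$ converges for every $n$. Exchangeability and dissociation are preserved in the limit, so the limiting laws define a world $w$. The comparison $e$ is redundant in $w$, and $d_N(w_j,w)\to0$. This contradicts (1). ∎

## Anchored Node Sets

This section proves Theorem 3. The role of the anchor is that a few unusual individuals can add probability to any joint value.

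**Lemma 6.** *Let the node set be anchored, and let $e$ add the edge $Y\to X$. Suppose that a distribution $q$ of $(X,Y,\mathbf{Pa}^G_X)$ satisfies $X\perp Y\mid\mathbf{Pa}^G_X$, and that $q\ge(1-\eta)p_w$ on these nodes, where $0<\eta\le1$. Then $e$ is redundant in some world $w'$ with $d_n(w,w')\le n\eta$ for all $n$.*

*Proof.* Write $q=(1-\eta)p_w+\eta\nu$. Mark each individual of the anchor's population independently with probability $\eta$, and let each marked individual draw a joint value from $\nu$.

For each of these nodes, overwrite its functor with the drawn value at all tuples that have a marked individual in the anchor's position. This is well defined because the functors are distinct. The nodes now have law $q$. The database is unchanged unless a marked individual is sampled. ∎

### The Upper Bounds for Scores

*Proof of Theorem 3.1.* On a single table, every $q\in\mathcal P_e$ defines a world of i.i.d. rows. The nearest one satisfies $d_n\le h\sqrt n$. So (1) gives $N^*\ge0.64/h^2$, and Lemma 5 gives linear overhead.

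In the anchored case, marginalize $p$ and a nearest $q\in\mathcal P_e$ to $(X,Y,\mathbf{Pa}^G_X)$. Their Hellinger distance is at most $h$. With $z$ ranging over parent values, define

$$
\mu(x,y,z)=\big(\sqrt{q(z)}\,q(x\mid z)+h\big)\big(\sqrt{q(z)}\,q(y\mid z)+h\big),
$$

where the conditionals are arbitrary if $q(z)=0$. The arithmetic-geometric mean inequality gives $\mu\ge(\sqrt q+h)^2\ge p$ entrywise. The total mass of $\mu$ is at most $1+Kh$, and its normalization satisfies the independence.

Lemma 6 applies with $\eta\le Kh$. By (1), $N^*\ge0.8/(Kh)$, and Lemma 5 gives quadratic overhead. ∎

### Optimality of the Projection Gain

Fix a label representation of $w$, and let $\xi_i$ be the label of individual $i$. Let $\mathbf 1\in\mathbb R^\Omega$ be the indicator vector of the joint value at a fixed grounding, and let $\xi_v$ be the label of the individual assigned to $v$. For each population $\mathcal I$, define

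$$
\psi_{\mathcal I}(\xi)=\sum_{v\text{ of type }\mathcal I}\big(\mathrm E[\mathbf 1\mid\xi_v=\xi]-p\big).
$$

These vectors have mean zero and norm at most $2k$. Put

$$
\Sigma=\sum_{\mathcal I}\mathrm E\,\psi_{\mathcal I}\psi_{\mathcal I}^\top,\qquad
\Gamma_n=\frac\Sigma n+\frac{\mathrm{Id}}{n^2},\qquad
Q_n=\min_{q\in\mathcal P_e}(q-p)^\top\Gamma_n^{-1}(q-p).
$$

For $n'\ge n$ we have $\Gamma_{n'}\preceq(n/n')\Gamma_n$, and hence $Q_{n'}\ge(n'/n)Q_n$.

**Lemma 7.** *On every node set, the projection gain is sound. If $Q_N\ge1$, its detection size is at most $KN$.*

*Proof.* Take two independent uniform groundings. For each pair $v,v'$ of variables of one type, the probability that they share exactly one individual, in these two roles, is $1/n+O(n^{-2})$. In that case they are independent given its label. They share two or more individuals with probability $O(n^{-2})$. Thus $\mathrm{Cov}(\hat p)=\Sigma/n+O(n^{-2})$, and

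$$
\mathrm E\,(\hat p-p)^\top\Gamma_n^{-1}(\hat p-p)\le K.\tag{8}
$$

Write $\psi_i=\psi_{\mathcal I}(\xi_i)$ for $i\in\mathcal I$. Given $\xi_i$, groundings that share only $i$ are independent. Together with (6), this gives

$$
\mathrm E\|\hat\psi_i-\psi_i\|^2\le K/n.\tag{9}
$$

Hence $\mathrm E\hat\Sigma\preceq2\Sigma+(K/n)\mathrm{Id}$, and $\mathrm E\operatorname{tr}(\Gamma_n^{-1}\hat\Gamma)\le K$. By Markov's inequality, $\hat\Gamma\preceq K\Gamma_n$ with probability at least $0.98$.

For the reverse bound, put $\tilde\Sigma=n^{-1}\sum_i\psi_i\psi_i^\top$ and $A=\Sigma+(L/n)\mathrm{Id}$, for a constant $L$. The independent vectors $z_i=A^{-1/2}\psi_i$ satisfy $\|z_i\|^2\le4k^2n/L$ and $\sum_i\mathrm E\|z_i\|^2\le n|\Omega|$. So

$$
\mathrm E\big\|A^{-1/2}(\tilde\Sigma-\Sigma)A^{-1/2}\big\|_F^2\le n^{-2}\sum_i\mathrm E\|z_i\|^4\le4k^2|\Omega|/L .
$$

For large $L$, we get $\tilde\Sigma\succeq\Sigma-A/2$ with probability at least $0.98$. By (9), also $\tilde\Sigma\preceq2\hat\Sigma+(K/n)\mathrm{Id}$ with probability at least $0.98$. Together these imply $\Gamma_n\preceq K\hat\Gamma$.

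Combining these bounds with (8), we can choose $\kappa_1$ so that, with probability at least $0.9$,

$$
(\hat p-p)^\top\hat\Gamma^{-1}(\hat p-p)\le\kappa_1\qquad\text{and}\qquad\hat\Gamma\preceq K\Gamma_n .
$$

On this event a redundant comparison is rejected. For any comparison, the triangle inequality shows that the square root of the minimum in $\Delta_{\rm proj}$ is at least $\sqrt{Q_n/K}-\sqrt{\kappa_1}$. So $e$ is accepted once $Q_n$ exceeds a constant. Finally, $Q_n\ge n/N$ for $n\ge N$. ∎

*Proof of Theorem 3.2.* Let $N=N^*(w,e)$, and let $c=\beta/K_1$ for a large constant $K_1$. It suffices to show $Q_N\ge c^2$. Then $Q_{\lceil N/c^2\rceil}\ge1$, and Lemma 7 applies.

Suppose that $Q_N<c^2$, with minimizer $q$. Put $\lambda=(\Sigma+\mathrm{Id}/N)^{-1}(q-p)$. Then

$$
q=p+\Sigma\lambda+\lambda/N,\qquad N\lambda^\top\Sigma\lambda+\|\lambda\|^2=Q_N<c^2 .
$$

The functions $\phi_{\mathcal I}=\lambda^\top\psi_{\mathcal I}$ have mean zero, are bounded by $2kc$, and satisfy $\sum_{\mathcal I}\mathrm E\phi_{\mathcal I}^2<c^2/N$. Define a world $w_1$ by giving the individual labels of population $\mathcal I$ the density $1+\phi_{\mathcal I}$. Hellinger subadditivity gives $d_N(w,w_1)\le c$.

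Writing $\phi_v$ for the function of $v$'s population, we have

$$
p_{w_1}=\mathrm E\Big[\mathbf 1\prod_v\big(1+\phi_v(\xi_v)\big)\Big].
$$

The constant and linear terms of the product contribute $p+\Sigma\lambda$. Each remaining term has at least two independent factors $\phi_v$, so its norm is at most $c^2/N$. Therefore $\|p_{w_1}-q\|\le Kc/N$.

Also $p_{w_1}\ge(1-2kc)^kp\ge\beta/2$ entrywise. Hence $q\ge(1-\eta)p_{w_1}$ with $\eta=2Kc/(\beta N)$. Lemma 6 gives a world $w_2$ in which $e$ is redundant and

$$
d_N(w,w_2)\le c+2Kc/\beta<0.8
$$

for large $K_1$. This contradicts (1). ∎

### A Quadratic Gap with Three Nodes

*Proof of Theorem 3.3.* Let

$$
X=Likes(User,Movie)\in\{\pm1\},\quad Y=Genre(Movie)\in\{-1,0,1\},\quad Z=Recent(Movie)\in\{\pm1\}.
$$

We use Table 2 with $\mathbf W=\emptyset$. Fix $0<\delta\le1/2$.

For each movie, $Z$ is a fair sign, and $Y$ equals $0$, $Z$, or $-Z$ with probabilities $1/2$, $3/8$, $1/8$. Each user has a hidden taste in $\{\pm1\}$ with mean $\alpha$. If $Y=0$, then $X$ is the user's taste times $Z$. Otherwise $X$ is an independently drawn sign with mean $\delta Z$.

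Let $w$ have $\alpha=-\delta$, and let $w'$ have $\alpha=\delta$. In both worlds all joint probabilities are at least $1/64$. In $w$ we have $\mathrm E[X\mid Z]=0$, so $e_3$ is redundant. In $w'$ we have $\mathrm E[X\mid Y,Z]=\delta Z$, so $e_4$ is redundant.

The two worlds differ only in the law of the tastes, with KL divergence at most $4\delta^2$ per user. Pinsker's inequality gives $d_n(w,w')\le\delta\sqrt{2n}$. By Proposition 1, every sound score satisfies

$$
\max_{j=1,2}N_S(w,e_j)>\lfloor1/(200\delta^2)\rfloor.\tag{10}
$$

We now bound the detection size of the projection gain in $w$. For an event $A\subseteq\{Y\ne0\}$ determined by $(Y,Z)$, consider the linear form $\ell_A(q)=\mathrm E_q[X1_A]$. The conditional mean of $X1_A$ given the user is constant. Given the movie, it is at most $\delta$ in absolute value. Thus $\ell_A^\top\Gamma_n\ell_A\le\delta^2/n+12/n^2$.

For $e_1$, use the events $\{Y=1\}$ and $\{Y=-1\}$. At $p_w$, their forms equal $\delta/8$ and $-\delta/8$. For $e_2$, use $\{Y=1,Z=1\}$ and $\{Y=1,Z=-1\}$, whose forms equal $3\delta/16$ and $-\delta/16$.

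Under the respective independence, the two forms cannot have opposite signs. So one of them must move by at least $\delta/16$. The Cauchy–Schwarz inequality gives, for both comparisons,

$$
Q_n\ge\frac{(\delta/16)^2}{\delta^2/n+12/n^2}\ge1\qquad\text{when }n\ge512/\delta .
$$

By Lemma 7, $N^*(w,e_j)\le K/\delta$ for $j=1,2$. Taking $\delta=K/N$ in (10) shows that every overhead of a sound score is $\Omega(N^2)$. ∎

## Conclusions

On a single table, requiring edge comparisons to come from a score costs only a constant factor in data. On relational data it can cost a square with three nodes, and more than any computable function on a larger fixed node set. This supports the decision of Schulte and Gholami to compare structures in pairs, for a reason that applies to every likelihood and every penalty.

The results concern the individual comparisons on which local search relies. They do not bound the data needed by a score that is judged only by its global maximizer. The node set of Theorem 1 is artificial and uses functors of arity up to six. We leave open the overhead of scores when all functors are unary or binary, and when functors are distinct but there is no anchor.

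## References

Bahadur, R. R., and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

Chickering, D. M., and Meek, C. 2002. Finding optimal Bayesian networks. In *UAI*.

Cooper, J. W.; Král', D.; and Martins, T. L. 2018. Finitely forcible graph limits are universal. *Advances in Mathematics* 340.

Gabriel, K. R. 1969. Simultaneous test procedures: some theory of multiple comparisons. *Annals of Mathematical Statistics* 40.

Gao, M.; Wang, Y.; and Aragam, B. 2025. Optimal structure learning and conditional independence testing. arXiv:2507.05689.

Hatami, H., and Norine, S. 2011. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS* 24.

Izbicki, R., and Esteves, L. G. 2015. Logical consistency in simultaneous statistical test procedures. *Logic Journal of the IGPL* 23.

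Jaeger, M., and Schulte, O. 2020. A complete characterization of projectivity for statistical relational models. In *IJCAI*.

Jensen, D., and Neville, J. 2002. Linkage and autocorrelation cause feature selection bias in relational learning. In *ICML*.

Kallenberg, O. 2005. *Probabilistic Symmetries and Invariance Principles*. Springer.

Kuželka, O.; Wang, Y.; and Schockaert, S. 2018. VC-dimension based generalization bounds for relational learning. arXiv:1804.06188.

Le Minh, T. 2026. Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Li, C. T. 2023. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69.

Li, H., and Liu, X. 2026. Turing universality, computability, and incompleteness in hypergraph Turán theory. arXiv:2609.04295.

Lovász, L., and Szegedy, B. 2011. Finitely forcible graphons. *Journal of Combinatorial Theory, Series B* 101.

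Lyons, C.; Terlov, G.; and Vidnyánszky, Z. 2025. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215.

Menzel, K. 2021. Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Schulte, O. 2011. A tractable pseudo-likelihood function for Bayes nets applied to relational data. In *SIAM SDM*.

Schulte, O., and Gholami, S. n.d. Consistent Bayesian network scores for multi-relational data. Manuscript, Simon Fraser University.

Schulte, O., and Gholami, S. 2017. Locally consistent Bayesian network scores for multi-relational data. In *IJCAI*.
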